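\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\favg}{f_{\mathrm{avg}}}
\newcommand{\cwc}{c_{\mathrm{wc}}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}

\title{The Limits of Adaptive Submodularity:\\
Matroid Constraints and Worst-Case Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive submodularity carries the guarantees of the greedy algorithm from
set functions over to policies that act on correlated observations. We show
that it does not preserve what can be achieved in polynomial time. A monotone
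submodular set function can be maximized to within $1-1/e$ under any matroid
constraint. For adaptive monotone submodular objectives, we prove that a ratio
of $5/8<1-1/e$ is NP-hard to achieve, even for a partition matroid, and even
when marginal benefits can be computed and posteriors can be sampled exactly.
The core of the proof is an unconditional result about ordinary set functions:
no algorithm that selects items irrevocably on the basis of marginal gains
achieves $5/8$, however it randomizes and however long it computes. We also
settle a question of Golovin and Krause on the worst-case cost of covering a
self-certifying instance with quota $Q$ and gap $\eta$. They asked for a
$(\ln(Q/\eta)+1)$-approximation. We prove that with $Q=2$ and $\eta=1$ the
problem on $n$ items is already NP-hard to approximate within
$n^{1-\varepsilon}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

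A planner who sees the outcome of each decision before making the next one
must choose among decision trees, and finding a good tree is usually
intractable. \citet{gk11} identified a property, \emph{adaptive
submodularity}, that makes the task manageable. It requires that the
conditional expected benefit of an item never rises as observations
accumulate. Under this condition and its companion notion of monotonicity,
the greedy policy has the same $1-1/e$ guarantee for a cardinality constraint
that \citet{nwf78} proved for set functions. Analogous results hold for
several coverage objectives. These successes suggest a general principle: once
an objective is adaptive submodular, the adaptive problem should be no harder
to approximate than its deterministic counterpart. In this paper we show that
the principle fails.

As a first example, suppose that we must install one sensor at each of several
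sites, and that each site offers a choice of devices. The feasible selections
form a partition matroid. For a monotone submodular set function, the greedy
algorithm achieves $1/2$ under a matroid constraint \citep{fnw78}. The
continuous greedy algorithm of \citet{ccpv11} achieves the optimal ratio
$1-1/e$, and \citet{an16} extended this ratio to items with independent random
states. For general adaptive submodular objectives the greedy policy again
achieves $1/2$ \citep{gk11matroid}. To our knowledge, it has remained open
whether $1-1/e$ is attainable there, and the only known hardness bound was the
$1-1/e$ inherited from set functions. We prove that it is not attainable.
Correlated states alone permit $1-1/e$, and so does a matroid constraint
alone, but their combination does not.

As a second example, suppose that we must reach a quota $Q$ of utility, and
that we are judged by the largest number of items we might ever use. For this
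objective \citet{gk11} proved a ratio of $\ln(Q/(\delta\eta))+1$, where
$\delta$ is the least probability of a realization and $\eta$ is the least
possible shortfall from the quota. They asked whether $\delta$ can be removed
for \emph{self-certifying} instances, in which a policy always knows when it
has met the quota. For expected cost, a guarantee free of $\delta$ is known
when the utility is determined by the observations \citep{acn22}. For
worst-case cost we show that the dependence on $\delta$ is close to the best
possible, even when $Q=2$.

Both results come from one gap in the definition. Adaptive submodularity
restricts observations that change an expected marginal benefit, and places no
restriction on observations that change none. Yet an observation of the second
kind can reveal which items are redundant with each other, or which items are
risky. The difficult step is to prove that a policy lacking such information
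falls below $1-1/e$ under a matroid constraint.

Our contributions are as follows; Table~\ref{tab:results} compares them with
earlier bounds.
\begin{itemize}
\item We construct submodular set functions on which every algorithm that
selects irrevocably from marginal gains has ratio below $5/8$ under a
partition matroid. This bound needs no complexity assumption.
\item We deduce that adaptive submodular maximization under a matroid
constraint is strictly harder to approximate than the classical problem,
unless $\NP=\RP$.
\item We answer the question of \citet{gk11} on worst-case coverage in the
negative, both for the greedy policy and, unless $\NP=\RP$, for all efficient
policies.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|p{1.6in}|p{1.9in}|p{1.7in}|c|}
\hline
\textbf{Problem} & \textbf{Earlier bounds} & \textbf{New result} &
\textbf{Location}\\ \hline
Irrevocable selection, partition matroid &
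Random-order greedy has ratio in $[0.5096,\,0.576]$ &
Every marginal-gain algorithm has ratio below $5/8$ &
\S\ref{sec:greedy}\\ \hline
Adaptive maximization, matroid constraint &
$1/2$ achievable; $1-1/e+\varepsilon$ hard &
$5/8$ is hard & \S\ref{sec:matroid}\\ \hline
Worst-case cover, self-certifying instances &
$\ln(Q/(\delta\eta))+1$ achievable; $(1-\varepsilon)\ln(Q/\eta)$ hard &
$\max\{|E|,\ln(1/\delta)\}^{1-\varepsilon}$ is hard with $Q=2$, $\eta=1$ &
\S\ref{sec:cover}\\ \hline
\end{tabular}
\caption{Our results. Here $E$ is the set of items. Sources for the earlier
bounds are given in \S\ref{sec:related}.}
\label{tab:results}
\end{table}

\subsection{Organization}
We fix notation and define the problems in \S\ref{sec:model}. The lower bound
for irrevocable selection is in \S\ref{sec:greedy}, and we apply it to
adaptive maximization in \S\ref{sec:matroid}. Worst-case coverage is treated
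in \S\ref{sec:cover}, which depends only on \S\ref{sec:model}. Related work
and conclusions follow in \S\ref{sec:related} and \S\ref{sec:conclusions}. The
Appendix contains the one deferred proof.

\section{Adaptive Stochastic Optimization}\label{sec:model}

We use the model of \citet{gk11}. We write $[k]=\{1,\dots,k\}$ and
$A+e=A\cup\{e\}$.

\subsection{Items, Realizations, and Policies}
A \emph{realization} $\phi$ assigns a state to each item of a finite set $E$.
A random realization $\Phi$ is drawn from a known prior, and selecting an item
reveals its state. A \emph{partial realization} $\psi$ records the states of a
set $\dom(\psi)$ of items, and $\phi\sim\psi$ means that $\phi$ agrees with
this record. Throughout, we consider only realizations and partial
realizations of positive probability.

The utility of a set $A$ under $\phi$ is $f(A,\phi)\ge0$. The
\emph{conditional expected marginal benefit} of an item $e$ is
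\[
\Delta(e\mid\psi)=
\mathbb{E}\bigl[f(\dom(\psi)+e,\Phi)-f(\dom(\psi),\Phi)\bigm|\Phi\sim\psi\bigr].
\]
The objective is \emph{adaptive monotone} if this quantity is always
nonnegative. It is \emph{adaptive submodular} if
$\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and
$e\notin\dom(\psi')$.

A \emph{policy} $\pi$ uses its observations so far, and possibly random coins,
to choose the next item or to stop. We write $E(\pi,\phi)$ for the set it
selects under $\phi$. An \emph{efficient} policy is a single algorithm that
makes these choices in time polynomial in the description of the instance.

\subsection{Matroid-Constrained Maximization and Worst-Case Coverage}
In the maximization problem, $E(\pi,\phi)$ must always be independent in a
given matroid, and we maximize
$\favg(\pi)=\mathbb{E}[f(E(\pi,\Phi),\Phi)]$. We need only the simplest
partition matroids: the items are divided into \emph{parts}, and a set is
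independent if it has at most one item in each part.

In the coverage problem, $f(E,\phi)=Q$ for every $\phi$. A policy may stop
only when it has utility $Q$ under every realization consistent with its
observations. We minimize $\cwc(\pi)$, the maximum of $|E(\pi,\phi)|$ over
realizations and coin outcomes. We let $\delta$ be the least probability of a
realization, and let $\eta>0$ be such that $f$ has no value in $(Q-\eta,Q)$.
The instance is \emph{self-certifying} if $\psi$ always determines whether
$f(\dom(\psi),\Phi)=Q$.

\subsection{Regular Instances}
A hardness result would say little about planning if it came from the
difficulty of inference. Our instances therefore meet the following
requirements.

\begin{definition}[Regular Instances]\label{def:regular}
A family of instances is \emph{regular} if it has three properties.
\begin{itemize}
\item[(R1)] The objective is adaptive monotone and adaptive submodular.
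\item[(R2)] Each $f(\cdot,\phi)$ is monotone and submodular with
$f(\emptyset,\phi)=0$. Moreover, $f(\dom(\psi),\phi)$ has the same value,
denoted $f(\psi)$, for all $\phi\sim\psi$.
\item[(R3)] Given $\psi$, one can compute $f(\psi)$ and every
$\Delta(e\mid\psi)$ exactly in polynomial time, and sample exactly from the
posterior in expected polynomial time.
\end{itemize}
\end{definition}

By (R2), a regular coverage instance is self-certifying. Properties (R1) and
(R2) also imply the strong forms of adaptive monotonicity and submodularity
used by \citet{gk11}.

\section{The Limits of Irrevocable Selection}\label{sec:greedy}

This section concerns ordinary set functions. The algorithms defined below
include the greedy algorithm and its randomized versions, along with rules
that deliberately take items of low gain or that learn from how the gains have
changed.

\begin{definition}[Marginal-Gain Algorithms]
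A \emph{marginal-gain algorithm} is given a partition matroid on a set $G$,
and seeks an independent set of large value under an unknown function $g$. It
starts from $S=\emptyset$ and adds one item at a time, keeping $S$ independent
and never removing an item. At each moment it may inspect $g(S'+e)$ for all
$S'\subseteq S$ and $e\in G$. Its computation and its use of randomness are
unrestricted.
\end{definition}

\begin{theorem}\label{thm:greedy}
Let $k=10^4$. There is a finite set $G$ with $k$ parts, and a finitely
supported distribution with rational probabilities on monotone submodular
functions $g:2^G\to[0,1]\cap\mathbb{Q}$, such that:
\begin{enumerate}
\item[(a)] $g(\emptyset)=0$ and $g(\{e\})=1/k$ for every $e\in G$;
\item[(b)] with probability at least $1-10^{-5}$, some independent set has
value $1$;
\item[(c)] every marginal-gain algorithm, even one that knows the
distribution, obtains expected value at most $0.6249$.
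\end{enumerate}
In particular, no marginal-gain algorithm is a $5/8$-approximation.
\end{theorem}

We start from a standard hard function for the ratio $1-1/e$. Each part holds
a \emph{target}, and the $k$ targets cover disjoint regions of measure $1/k$.
All other items are \emph{decoys}, each of which covers a random $1/k$
fraction of every region. Some of a decoy's coverage falls on targets whose
parts have already been used. That coverage benefits the algorithm without
lowering its future gains.

We would like to move this coverage onto the targets that are still available.
The obstacle is that the function must be fixed before the algorithm chooses,
possibly at random, the order of the parts. We therefore let each decoy carry
a guess about which decoys were selected before it, and call these its
\emph{parents}. Decoys with more parents will be far rarer. As a result, among
items that look alike to the algorithm, almost all have no incorrect guess.

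\subsection{The Objective Function}
We first define a function on \emph{types}, each of which has a \emph{color}
in $[k]$. Let $\cD_0=\emptyset$. Let $\cD_{t+1}$ consist of all pairs $(j,P)$
with $j\in[k]$ and $P\subseteq\cD_t$ such that the members of $P$ have
distinct colors, none equal to $j$. The pair $a=(j,P)$ has color $j$, parent
set $P(a)=P$, and degree $d(a)=|P|\le k-1$. By induction,
$\cD_t\subseteq\cD_{t+1}$.

The \emph{decoys} are the members of the finite set $\cD=\cD_k$. The
\emph{level} of a decoy is the least $t$ for which it lies in $\cD_t$, so a
parent has a lower level than its child. We add a \emph{target} $o_j$ of each
color $j$, and write $\cT=\cD\cup\{o_1,\dots,o_k\}$ for the set of all types.

Call two distinct decoys \emph{related} if one is a parent of the other.
Define symmetric weights on pairs of distinct decoys by
\[
w(a,b)=\begin{cases}
d(a)&\text{if }a\in P(b),\\
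d(b)&\text{if }b\in P(a),\\
k&\text{if $a$ and $b$ are unrelated.}
\end{cases}
\]
For a decoy and a target, let
\[
w(a,o_j)=\begin{cases}
d(a)-k&\text{if $a$ has a parent of color $j$,}\\
d(a)&\text{otherwise.}
\end{cases}
\]
Exactly $d(a)$ colors fall in the first case, so
\begin{equation}\label{eq:balance}
\sum_{j=1}^k w(a,o_j)=0 .
\end{equation}

For $X\subseteq\cD$, let $W(X)$ be the total weight of the unordered pairs in
$X$. For a type $b\notin X$, let $W(X;b)=\sum_{a\in X}w(a,b)$. Put
\[
\theta=1-\frac1k,\qquad c=\frac{1}{8.4\,k^3},\qquad
u_j(X)=\theta^{|X|}\bigl(1+c\,W(X)-c\,(k-1)\,W(X;o_j)\bigr).
\]
The quantity $u_j(X)$ plays the role of the fraction of the $j$th region that
$X$ leaves uncovered. For $X\subseteq\cD$ and $J\subseteq[k]$, define
\begin{equation}\label{eq:F}
F\bigl(X\cup\{o_j:j\in J\}\bigr)=1-\frac1k\sum_{j\notin J}u_j(X).
\end{equation}
Setting $c=0$ would give the standard function described above.

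Clearly $F(\emptyset)=0$ and $F(\{o_1,\dots,o_k\})=1$. For $X\subseteq\cD$ we
also have
\begin{align}
F(X)&=1-\theta^{|X|}\bigl(1+c\,W(X)\bigr),\label{eq:decoys}\\
F(X+b)&=1-\theta^{|X|+1}\bigl(1+c\,W(X)+c\,W(X;b)\bigr)
\quad\text{for every }b\in\cT\setminus X.\label{eq:add}
\end{align}
Equation~\eqref{eq:decoys} follows from \eqref{eq:balance}, and it gives
\eqref{eq:add} when $b$ is a decoy. When $b=o_j$, equation~\eqref{eq:add}
follows from $F(X+o_j)=F(X)+u_j(X)/k$. Thus the gain of a type over a set of
decoys depends on that type only through its weights to those decoys.

\begin{lemma}\label{lem:submodular}
The function $F$ is monotone and submodular on $2^{\cT}$, with values in
$[0,1]$.
\end{lemma}

The proof is in the Appendix. We next bound the value of a set of decoys.
Large weights lower this value. A set can avoid the weight of unrelated pairs
only by having many parent relations, and then it pays through the degrees.

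\begin{lemma}\label{lem:triples}
If $X\subseteq\cD$ and $|X|=k$, then $W(X)\ge\binom k3$.
\end{lemma}

\begin{proof}
We charge each triple in $X$ to one of its pairs. If the triple has an
unrelated pair, we charge that pair. An unrelated pair receives at most $k-2$
charges, which is less than its weight. Otherwise all three pairs are related.
In increasing order of level the triple is then $a',a,b$, with $a'\in P(a)$
and $a\in P(b)$, and we charge $\{a,b\}$. This pair receives at most
$|P(a)|=w(a,b)$ charges.
\end{proof}

\begin{lemma}\label{lem:value}
If $X\subseteq\cD$ and $|X|\le k$, then $F(X)\le0.62487$.
\end{lemma}

\begin{proof}
By monotonicity we may enlarge $X$ until $|X|=k$. We have
$\theta^k\ge\theta/e>0.36784$ and
$c\binom k3=\frac5{252}(1-\frac1k)(1-\frac2k)>0.01983$. By \eqref{eq:decoys}
and Lemma~\ref{lem:triples},
\[
F(X)\le1-0.36784\cdot1.01983<0.62487. \qedhere
\]
\end{proof}

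\subsection{Hiding the Targets}
Let $\xi=10^{-5}/(k|\cT|)$. Give each decoy $a$ mass $\xi^{d(a)}$, and give
each target mass $\xi^k$. Let $\nu_j$ be the distribution on types of color
$j$ that is proportional to these masses.

The set $G$ has parts $G_1,\dots,G_k$. Each item $e\in G_j$ independently
receives a type $\tau_e$ drawn from $\nu_j$. We choose the parts large enough
that, with probability at least $1-10^{-5}$, every $G_j$ contains an item of
type $o_j$. Finally, let
\[
g(S)=F(\{\tau_e:e\in S\}).
\]
Duplicating elements of a monotone submodular function preserves both
properties, so $g$ is monotone and submodular.

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Part (a) follows from $F(\emptyset)=0$ and \eqref{eq:add}, and part (b) holds
by the choice of $G$. For part (c) we may fix the algorithm's coins.

Let $S$ be the set of items selected in the first $t$ steps, and let $X$ be
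the set of their types. Call the run \emph{clean} at this time if
$X\subseteq\cD_t$ and $P(a)\subseteq X$ for every $a\in X$. The run is clean
at time $0$. Define the \emph{trace} of a type on $X$ by
\[
\tr_X(b)=P(b)\cap X\quad\text{for a decoy }b,\qquad\qquad \tr_X(o_j)=X .
\]
While the run is clean, we reveal the type of every item in a used part, and
the trace of the type of every item in an unused part.

This information determines everything the algorithm may inspect. To see this,
let $e$ lie in an unused part $G_j$ and have type $b$. No member of $X$ has
color $j$. Since the run is clean, no parent of a member of $X$ has color $j$
either. Therefore, whether $b$ is a decoy or a target, every $a\in X$
satisfies
\[
w(a,b)=\begin{cases}d(a)&\text{if }a\in\tr_X(b),\\ k&\text{otherwise.}\end{cases}
\]
By \eqref{eq:add}, the trace determines $g(S'+e)$ for all $S'\subseteq S$. For
$e$ in a used part, these values are determined by the revealed types.

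Now fix a transcript of revealed information for a run that has been clean
through time $t<k$. Earlier traces are intersections of the current traces
with earlier sets $X$. Hence the transcript occurs exactly when each item in a
used part has its stated type and each other item has its stated current
trace. This is a product event. Conditioned on it, an item of an unused part
$G_j$ with trace $Y$ has a type drawn from $\nu_j$ restricted to the types
with trace $Y$.

Suppose the algorithm selects such an item next. The members of $Y\subseteq X$
have distinct colors, none equal to $j$, so $(j,Y)$ is a decoy in $\cD_{t+1}$.
It has trace $Y$ and mass $\xi^{|Y|}$. Any other decoy of color $j$ with trace
$Y$ has a parent set strictly containing $Y$, and so has mass at most
$\xi^{|Y|+1}$. The target has mass $\xi^k\le\xi^{|Y|+1}$. The selected item
therefore has type $(j,Y)$ with probability at least $1-|\cT|\xi$, and in that
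case the run stays clean.

By a union bound, the run is clean throughout with probability at least
$1-k|\cT|\xi=1-10^{-5}$. A clean run selects only decoys. By
Lemma~\ref{lem:value}, the expected value is at most
$0.62487+10^{-5}<0.6249$. Finally, by part (b), a $5/8$-approximation would
have expected value at least $\frac58(1-10^{-5})>0.62499$.
\end{proof}

\subsection{Discussion}
The proof supplies a decoy that imitates $o_j$ only over sets that contain the
parents of all their members. An algorithm that only adds items almost never
leaves this family of sets. An algorithm that can remove items does leave it.
After it removes a parent of color $j$, the target $o_j$ has negative weight
to that parent's children, which no decoy has, and so the target is exposed.
This explains why Theorem~\ref{thm:greedy} is consistent with the
$(1-1/e)$-approximation by local search of \citet{fw14}.

\section{Maximization under a Matroid Constraint}\label{sec:matroid}

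We now state our main result.

\begin{theorem}\label{thm:matroid}
There is a regular family of instances with partition matroid constraints and
$0\le f\le1$ on which it is NP-hard to distinguish the following two cases:
\begin{itemize}
\item some feasible policy has $\favg(\pi)\ge1-10^{-5}$;
\item every feasible policy has $\favg(\pi)\le0.6249$.
\end{itemize}
Consequently, unless $\NP=\RP$, no efficient policy is a $5/8$-approximation
for maximizing an adaptive monotone submodular objective under a matroid
constraint.
\end{theorem}

We use the random function $g$ of Theorem~\ref{thm:greedy} as the objective.
The states of selected items will disclose exactly what a marginal-gain
algorithm may inspect. Additional items, which have no utility, will disclose
all of $g$ to a policy that can satisfy a given formula.

\subsection{The Reduction}
To \emph{share} a bit string among $r\ge1$ holders is to give them uniformly
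random strings of the same length, conditioned on the exclusive-or of these
\emph{shares} being the given string. Any $r-1$ shares are independent and
uniform, whatever the shared string is.

Fix a 3-CNF formula with variables $x_1,\dots,x_v$ and at least one clause.
The items are those of $G$ together with the $2v$ literals. The parts are
$G_1,\dots,G_k$ and the pairs $\{x_i,\neg x_i\}$. Draw $g$ from the
distribution of Theorem~\ref{thm:greedy}. For each nonempty $S\subseteq G$,
define the table
\[
V_S=\bigl(g(S+e)\bigr)_{e\in G}.
\]
The set $G$ and the distribution of $g$ do not depend on the formula. We may
thus encode $g$ and each table as bit strings of constant length. Given $g$,
perform the following sharings independently.
\begin{enumerate}
\item For each nonempty $S\subseteq G$, share $V_S$ among the items of $S$.
The state of an item of $G$ is the list of its shares.
\item Share $g$ among the clauses. The state of a literal is the list of the
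shares of the clauses that contain it.
\end{enumerate}
A realization $\phi$ determines $g$, and we set $f(A,\phi)=g(A\cap G)$.

\begin{lemma}\label{lem:regular}
These instances form a regular family.
\end{lemma}

\begin{proof}
Fix $\psi$ and let $S=\dom(\psi)\cap G$. If $S$ is nonempty, then $\psi$
contains every share of $V_S$, and so determines $g(S)$ and every $g(S+e)$. If
$S$ is empty, these values are fixed by Theorem~\ref{thm:greedy}(a). This
gives (R2). It also shows that for $e\in G$ and \emph{every} $g$ consistent
with $\psi$,
\begin{equation}\label{eq:delta}
\Delta(e\mid\psi)=g(S+e)-g(S).
\end{equation}
Literals always have marginal benefit zero. Given $\psi\subseteq\psi'$, choose
any $g$ consistent with $\psi'$ and apply \eqref{eq:delta} to both. Property
(R1) then follows from the monotonicity and submodularity of $g$.

For (R3), the values $f(\psi)$ and $\Delta(e\mid\psi)$ are read off as above.
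The posterior of $g$ is its prior restricted to the functions that agree with
every string all of whose shares have been seen. There are only constantly
many functions, so we can sample this posterior. We then draw the unseen
shares uniformly, subject to the exclusive-or conditions.
\end{proof}

\subsection{The Gap}
\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Suppose the formula is satisfiable. A policy can select the literals of a
satisfying assignment, which form an independent set. It then sees the share
of every clause and learns $g$. It finishes with a best independent subset of
$G$. By Theorem~\ref{thm:greedy}(b), its expected value is at least
$1-10^{-5}$.

Suppose the formula is unsatisfiable, and let $\pi$ be any feasible policy. We
simulate $\pi$ by a marginal-gain algorithm for $g$, which selects the same
items of $G$ and generates each share when $\pi$ first sees it. If another
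share of the same string is still unseen, the new share is drawn uniformly.
Otherwise it is computed from the shared string and the other shares. For each
fixed $g$, this procedure gives the observations of $\pi$ their correct joint
distribution.

The simulation needs a shared string only when its last share is seen. For
$V_S$, this happens once all items of $S$ have been selected, and the
marginal-gain algorithm may then inspect $V_S$. For $g$ it never happens,
because an independent set of literals is a partial assignment and must miss
some clause. Theorem~\ref{thm:greedy}(c) now gives $\favg(\pi)\le0.6249$.

This proves the first claim. An efficient $5/8$-approximate policy would have
value above $0.62499$ on satisfiable formulas and at most $0.6249$ on
unsatisfiable ones. A constant number of runs on sampled realizations would
distinguish the two cases with bounded error. This gives
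$\NP\subseteq\mathrm{BPP}$, which is equivalent to $\NP=\RP$.
\end{proof}

\section{The Worst-Case Cover Objective}\label{sec:cover}

\citet{gk11} asked whether self-certifying instances admit an efficient
$(\ln(Q/\eta)+1)$-approximation for worst-case cost, and whether the greedy
policy provides one. The next theorem answers both questions. It also shows
that the exponent of $\ln(1/\delta)$ in their guarantee cannot be lowered.

\begin{theorem}\label{thm:cover}
Fix $\varepsilon\in(0,1)$. There is a regular family of self-certifying
instances with $Q=2$ and $\eta=1$ on which the optimal worst-case cost is
NP-hard to approximate within
\[
\max\{|E|,\ \ln(1/\delta)\}^{1-\varepsilon}.
\]
No efficient policy achieves this ratio unless $\NP=\RP$. Unconditionally, the
greedy policy has ratio $\Omega(|E|)$ on some regular instances with $Q=2$ and
$\eta=1$.
\end{theorem}

\subsection{The Reduction}
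Fix a formula on $v$ variables and an even integer $N\ge4$. There are two
kinds of items.

There are $N$ \emph{candidates}. A uniformly random pair $K$ of them is
\emph{safe}. A safe candidate has payoff $1$, and its state also discloses
$K$. The state of any other candidate is its payoff, which is $0$ or $2$
according to an independent fair coin. The utility of a set of items is the
smaller of $2$ and the total payoff of its candidates. Because of the safe
pair, $f(E,\phi)=2$ for every $\phi$.

There are also $M=(v+1)N$ \emph{nodes}, arranged in layers $0,\dots,v$ of $N$
nodes each. A \emph{label} for a node of layer $i$ consists of a string in
$\{0,1\}^i$ and, if $i<v$, two pointers $p_0,p_1$ to nodes of layer $i+1$. A
labeling of some of the nodes is \emph{consistent} if it satisfies two
conditions.
\begin{enumerate}
\item If a labeled node has string $s$ and its pointer $p_b$ leads to a
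labeled node, then the latter has string $sb$.
\item No labeled node of layer $v$ has a string that satisfies the formula.
\end{enumerate}
Erasing labels preserves consistency. To define the prior, independently give
each node a uniformly random label with probability $1/(M+1)$, and condition
on consistency. This labeling is independent of $K$ and of the coins. The
state of a labeled node is its label. The state of an unlabeled node is $K$.

\begin{lemma}
These instances form a regular family.
\end{lemma}

\begin{proof}
The utility is a truncated sum of observed nonnegative payoffs, which gives
(R2). Nodes always have marginal benefit zero. Consider an unselected
candidate $e$.

If $f(\psi)=0$, then $\Delta(e\mid\psi)=1$, since the payoff of $e$ has mean
$1$ whether or not $e$ is safe. If $f(\psi)=1$, then a safe candidate has been
selected and $K$ is known. In that case $\Delta(e\mid\psi)$ is $1$ for
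$e\in K$ and $1/2$ otherwise. If $f(\psi)=2$, then $\Delta(e\mid\psi)=0$.
These values are nonnegative and never rise as $\psi$ grows, which gives (R1).

It remains to sample the posterior. Given $\psi$, the labeling is still
independent of $K$ and the coins. The pair $K$ is uniform among the pairs
consistent with $\psi$, and the unseen coins are fair. For the labeling, keep
the observed nodes as they are, draw the other nodes from the unconditioned
distribution, and repeat until the result is consistent. A trial succeeds
whenever it adds no label, which has probability at least
$(1-\frac1{M+1})^M\ge1/e$.
\end{proof}

\subsection{The Gap}
\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Suppose $z\in\{0,1\}^v$ satisfies the formula. Select any node of layer $0$,
and follow the pointers $p_{z_1},p_{z_2},\dots$ for as long as the selected
nodes are labeled. If all $v+1$ nodes on this path were labeled, the last
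would have string $z$, contrary to consistency. So the path meets an unlabeled
node, which discloses $K$. Selecting the two safe candidates then meets the
quota. The optimal worst-case cost is thus at most $v+3$.

Next consider the following adversary, which answers the first $N/2$
selections of a policy. It reports payoff $0$ for every candidate. Call a node
\emph{fresh} if it has been neither selected nor pointed to. When a node of
layer $i$ is selected, the adversary gives it the string reserved for it, or
the string $0^i$ if it is fresh. Call this string $s$. If $i<v$, the adversary
directs the node's pointers to two distinct fresh nodes of layer $i+1$, and
reserves the strings $s0$ and $s1$ for them.

Each answer uses at most two fresh nodes of any one layer, so the adversary
never runs out. At least two candidates remain unselected and can serve as
$K$. The first consistency condition always holds. Hence, unless the adversary
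is about to report a satisfying assignment in layer $v$, its answers form a
partial realization of positive probability and utility $0$. If the formula is
unsatisfiable, every covering policy therefore has worst-case cost greater
than $N/2$.

Take $N=2v^{C}$ with $C=\lceil4/\varepsilon\rceil$. Then $|E|=(v+2)N$, and
\[
\delta\ \ge\ N^{-2}\,2^{-N}\,\bigl((M+1)\,2^vN^2\bigr)^{-M}.
\]
Both $|E|$ and $\ln(1/\delta)$ are $O(v^{C+2})$, so the ratio in the theorem
is $O(v^{C-2})$. For large $v$ this is smaller than the gap
$(N/2)/(v+3)=\Omega(v^{C-1})$, which proves NP-hardness.

On a satisfiable formula with $v$ large, a policy achieving the stated ratio
has worst-case cost below $N/2$. Running it against the adversary must
therefore produce a satisfying assignment. If the policy is efficient, this
gives $\NP=\RP$.

Finally, fix a satisfiable formula with $v=1$ and let $N$ grow. The optimal
cost is at most $4$. While its utility is $0$, the greedy policy selects only
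candidates, and its first $N-2$ selections can all have payoff $0$. Since
$|E|=3N$, its ratio is $\Omega(|E|)$.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Submodular Maximization under Matroid Constraints}
The ratio $1-1/e$ for set functions is attained by continuous greedy
\citep{ccpv11} and by non-oblivious local search \citep{fw14}. It cannot be
improved with polynomially many value queries \citep{nw78}, or for explicit
coverage functions unless $\mathrm{P}=\NP$ \citep{feige98}. \citet{an16}
obtain essentially this ratio against the best adaptive policy when the states
are independent. For adaptive submodular objectives, \citet{gk11matroid} prove
the ratio $1/2$, and \citet{tang21} studies faster policies for partition
matroids.

\subsection{Limits of Greedy Algorithms}
The study of lower bounds for whole classes of irrevocable algorithms includes
the priority algorithms of \citet{bnr03}. For submodular welfare,
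\citet{kmz18} showed that the greedy algorithm beats $1/2$ when run in random
order. \citet{bffg20} placed its ratio for partition matroids between $0.5096$
and $0.576$. Their upper bound is lower than ours, but it concerns that one
algorithm. Theorem~\ref{thm:greedy} covers algorithms that see the gains in
all parts and choose both the order and the items by any rule, which is what
the reduction in \S\ref{sec:matroid} requires. Hiding an optimal set among
look-alike items is a classical method \citep{nw78,vondrak13}. Our additions
are the parent sets, the pair weights, and the graded masses.

\subsection{Adaptive Coverage}
\citet{gk11} prove the worst-case guarantee in Table~\ref{tab:results} and
derive the earlier hardness bound there from Set Cover. They also show that
$\ln(1/\delta)$ is necessary, using instances that are not self-certifying.
\citet{gb10} prove a logarithmic dependence on the number of hypotheses for
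interactive submodular set cover, where adaptive submodularity is not assumed.
\citet{yt22} obtain $\ln(Q/\eta)+1$ for worst-case cost under a different
hypothesis, namely diminishing \emph{worst-case} gains.
Theorem~\ref{thm:cover} shows that adaptive submodularity cannot replace that
hypothesis, even together with pointwise submodularity. For expected cost,
\citet{acn22} prove a ratio of $4(1+\ln(Q/\eta))$. Their result applies to the
instances of \S\ref{sec:cover}, on which expected cost is thus approximable
within a constant.

\subsection{Sources of the Reductions}
\citet{gk11} use exclusive-or sharing to hide the location of a reward in
their hardness proof for objectives that are not adaptive submodular. We
borrow that device, and the sharing among clauses is a case of the scheme of
\citet{bl88}. The layered pointer structure in \S\ref{sec:cover} is a
simplified form of an idea of \citet{am20} from proof complexity, in which a
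satisfying assignment guides a short search through a purported refutation.

\section{Conclusions}\label{sec:conclusions}
Adaptive submodularity preserves the analysis of the greedy algorithm, but it
does not preserve the approximability of submodular optimization. Unless
$\NP=\RP$, no efficient policy matches the guarantee of continuous greedy
under a matroid constraint, and worst-case coverage is nearly inapproximable
even for an objective with three values. Both conclusions hold with exact
marginal benefits and exact posterior sampling.

We have not determined the best ratio for matroids, which lies between $1/2$
and $5/8$. We did not optimize the constant, and the fixed set $G$ in our
construction is extremely large. It would be useful to find a condition,
weaker than independence and satisfied in applications such as viral marketing
and active learning, under which the ratio $1-1/e$ returns.

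\appendix
\section{Proof of Lemma~\ref{lem:submodular}}

The function $F$ must be submodular on all sets, including those far larger
than an independent set. This is possible because each decoy has fewer than
$k$ parents, so most pairs in a large set are unrelated. The next lemma makes
this quantitative. Its proof uses Lemma~\ref{lem:triples}, which does not
depend on Lemma~\ref{lem:submodular}.

\begin{lemma}\label{lem:Z}
For $X\subseteq\cD$ with $n=|X|$, let
\[
Z(X)=k\sum_{a\in X}d(a)+2k^2n+2k^3-W(X).
\]
Then $Z(X)\le8.4\,k^3$.
\end{lemma}

\begin{proof}
If $n\le2k$, then $d(a)\le k$ and $W(X)\ge0$ give
$Z(X)\le3k^2n+2k^3\le8k^3$.

Suppose $n>2k$, and put $B=\sum_{a\in X}(k-d(a))$. List $X$ in nondecreasing
order of level. By Lemma~\ref{lem:triples}, the pairs among the first $k$
elements have total weight at least $\binom k3$. Let $b$ be the element in
position $i>k$. All of its parents in $X$ precede it, and none of its children
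do. Its total weight to its predecessors is therefore
\[
k(i-1)-\sum_{a\in P(b)\cap X}\bigl(k-d(a)\bigr)\ \ge\ k(i-1)-\min\{B,k^2\}.
\]
Summing over $i$, we obtain
\[
W(X)\ \ge\ \binom k3+k\binom n2-k\binom k2-(n-k)\min\{B,k^2\}.
\]
We combine this with the three relations
\begin{align*}
k\sum_{a\in X}d(a)&=k^2n-kB,\\
(n-k)\min\{B,k^2\}-kB&\le(n-2k)\,k^2,\\
k\binom k2-\binom k3&=\frac{k^3-k}{3}.
\end{align*}
The result is $Z(X)\le4k^2n-k\binom n2+k^3/3$. Writing $y=n/k$, we conclude
that
\[
\frac{Z(X)}{k^3}\ \le\ \Bigl(4+\frac1{2k}\Bigr)y-\frac{y^2}2+\frac13
\ \le\ \frac12\Bigl(4+\frac1{2k}\Bigr)^2+\frac13\ <\ 8.4. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:submodular}]
We first show that each $u_j$ is nonnegative, nonincreasing, and supermodular
on $2^{\cD}$. For a set function $h$ and a decoy $b\notin X$, write
$D_bh(X)=k\,(h(X)-h(X+b))$. The three properties say that $u_j(X)$,
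$D_bu_j(X)$, and $D_{b'}D_bu_j(X)$ are nonnegative, where $b$ and $b'$ are
distinct decoys outside $X$.

Let $m=k-1$. If $h(X)=\theta^{|X|}H(X)$, then
\[
D_bh(X)=\theta^{|X|}\Bigl(H(X)-m\bigl(H(X+b)-H(X)\bigr)\Bigr).
\]
Starting from the definition of $u_j$ and applying this rule twice gives
\begin{align*}
\theta^{-|X|}\,u_j(X)&=1+cW(X)-cm\,W(X;o_j),\\
\theta^{-|X|}\,D_bu_j(X)&=1+cW(X)-cm\bigl(W(X;o_j)+W(X;b)\bigr)
   +cm^2\,w(b,o_j),\\
\theta^{-|X|}\,D_{b'}D_bu_j(X)&=1+cW(X)-cm\bigl(W(X;o_j)+W(X;b)+W(X;b')\bigr)\\
&\qquad+cm^2\bigl(w(b,o_j)+w(b',o_j)+w(b,b')\bigr).
\end{align*}
By the definition of the weights,
\[
W(X;o_j)\le\sum_{a\in X}d(a),\qquad W(X;b)\le k|X|,\qquad
w(b,o_j)\ge-k,\qquad w(b,b')\ge0,
\]
and the same bounds hold with $b'$ in place of $b$. Since $m\le k$, each of
the three expressions is at least $1-cZ(X)$. This is nonnegative by
Lemma~\ref{lem:Z}.

Now define $h_j$ on subsets $A\subseteq\cT$ by $h_j(A)=u_j(A\cap\cD)$ if
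$o_j\notin A$, and $h_j(A)=0$ otherwise. This function is nonnegative and
nonincreasing. To check that it is supermodular, consider the second
difference
\[
h_j(A)-h_j(A+b)-h_j(A+b')+h_j(A+b+b')
\]
for distinct types $b,b'\notin A$. It vanishes if $o_j\in A$, or if one of
$b,b'$ is a target other than $o_j$. Otherwise, for two decoys it is
nonnegative because $u_j$ is supermodular, and for $o_j$ and a decoy it is
nonnegative because $u_j$ is nonincreasing.

By \eqref{eq:F} we have $F=1-\frac1k\sum_jh_j$. Hence $F$ is monotone,
submodular, and at most $1$. Since $F(\emptyset)=0$, it is also nonnegative.
\end{proof}

\end{document}
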